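# Width versus Queries in PAExact Boosting from Fresh Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty's booster turns a PAC-learning algorithm with sample size $O((V+\log(1/\delta))/\varepsilon)$ into a PAExact-learning algorithm. For $V\ge\log L$ it reaches error $2^{-L}$ after $O(VL^3/\log^2L)$ equivalence queries. It grows a branching program of width four, and it trains each layer on fresh counterexamples. We prove that this bound, including the factor $\log^2L$, is optimal among boosters that use constant width and fresh counterexamples.

More generally, for such boosters of width $w$, the optimal number of queries in the worst case over the PAC-learning algorithm is

$$\Theta\left(\frac{VL^3}{w\log^2L}\right)$$

whenever $4\le w\le L^{0.99}$ and $V\ge200w\lceil\log L\rceil^2$. The lower bound allows randomized hypotheses and unlimited computation. The upper bound is a new booster with deterministic hypotheses. We also show that neither restriction can be dropped from the cubic lower bound.

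## 1 Introduction

In the PAExact model [B97, BJT02], the learner proposes a hypothesis and receives a random point on which it errs. Bshouty and Gavinsky [BG02] showed that every PAC-learnable class can be learned in this way to exponentially small error.

Write the required error as $\eta=2^{-L}$. Say that a PAC-learning algorithm has *rate* $V$ if its sample size is $O((V+\log(1/\delta))/\varepsilon)$. Bshouty [Bs] gave a simple booster that, for rate $V\ge\log L$ and constant confidence, asks

$$d=O\left(\frac{VL^3}{\log^2L}\right)\tag{1}$$

queries. Thus $L$ grows roughly like $(d/V)^{1/3}$. His lower bound is $d=\Omega(VL)$, and he asked for the gap to be narrowed.

Two features make his booster simple.

- It is *narrow*. At any time it divides the domain into four sets, and its queries are constant on each set. The next division is computed from the current one and the newest hypothesis.
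- It uses *fresh counterexamples*. Each hypothesis is trained on counterexamples obtained for the current division.

We call a booster with these features, and with $w$ sets in place of four, a *booster of width $w$*. We show that the exponent $1/3$ is exactly the price of the two features.

Our main result concerns any $w\le L$ and $V\ge200w\lceil\log L\rceil^2$. We construct a PAC-learning algorithm of rate $V$ on which every booster of width $w$ needs

$$\Omega\left(\frac{VL^3}{w\log^2L}\right)$$

queries. This algorithm is explicit, deterministic and consistent with its sample. It keeps no memory between calls and knows nothing about the booster except $w$ and $L$.

For $6\le w\le L$ and the same range of $V$, we also give a booster of width $w$ that asks

$$O\left(\frac{VL^3}{w\log^2(2L/w)}\right)$$

queries, all with deterministic hypotheses. So, in this range and up to powers of $\log L$, width $L^\alpha$ gives the exponent $1/(3-\alpha)$ and no more.

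The lower bound is about boosters of this form and does not apply to all PAExact-learning algorithms. In particular, we show that a narrow booster that may reuse old counterexamples reaches the exponent $1/2$.

Section 2 defines the model, and Section 3 compares our results with earlier work. Section 4 contains the boosters, Section 5 the lower bound, and Section 6 some open problems.

## 2 Learning Models and Definitions

We write $\log$ for the base-two logarithm and $[w]$ for $\{1,\dots,w\}$. The target is a function $f:X\to\{0,1\}$ from a class $C$, and $D$ is a distribution on $X$. The required error is $2^{-L}$, where $L$ is an integer.

A *randomized hypothesis* is a function $h:X\to[0,1]$, where $h(x)$ is the probability of answering $1$. Its *error* is $E_D|h-f|$. It is *deterministic* if its values lie in $\{0,1\}$.

**Equivalence query** [B97, BG02]. The query $\mathrm{EQ}_D(h)$ returns $(x,f(x))$, where $x$ has density proportional to $|h-f|$ with respect to $D$. If $h$ has error zero, the answer is "YES".

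**Rate.** Fix a constant $C_0\ge2$. A PAC-learning algorithm $\mathcal A$ for $C$ has *rate* $V\ge1$ if the following holds for every target in $C$, every distribution and all $\varepsilon,\delta\in(0,1)$. Given

$$\left\lceil C_0\,\frac{V+\ln(1/\delta)}{\varepsilon}\right\rceil$$

independent examples, $\mathcal A$ returns a deterministic hypothesis that has error at most $\varepsilon$ with probability at least $1-\delta$. This is the optimal order of the sample size for a class of VC-dimension $V$ [H16].

**Booster of width $w$.** The booster maintains a *state function* $s:X\to[w]$, which is initially constant. It works in finitely many *stages*, each of the following form.

1. It asks finitely many queries $\mathrm{EQ}_D(p\circ s)$. The function $p:[w]\to[0,1]$ may change from query to query.
2. It calls $\mathcal A$ finitely many times and obtains hypotheses $g_1,\dots,g_t$. The input of each call is a list of labeled counterexamples *received in this stage*. They may be selected, repeated and ordered in any way. Calls and queries may be interleaved.
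3. It chooses $\tau:[w]\times\{0,1\}^t\to[w]$ and replaces $s$ by
$$x\mapsto\tau(s(x),g_1(x),\dots,g_t(x)).$$

At the end it outputs a hypothesis $p\circ s$. All its choices may depend on the whole history, on random bits and on unlimited computation.

In other words, the booster grows a layered branching program over the hypotheses of $\mathcal A$, and its queries are labelings of the last layer. The choice $p\equiv1/2$ gives an ordinary random example, so example queries are included.

## 3 Previous and New Results

### 3.1 Boosters

Boosting with branching programs is due to Mansour and McAllester [MM00], and it was brought to the PAExact model in [BG02]. Theorems 1 and 2 of [Bs] state that an algorithm with sample size $m(\varepsilon,\delta)$ can be boosted to error $2^{-L}$, with probability $1-\delta$, using

$$O\left(\frac{L^2}{\log L}\cdot m\left(\frac{\log L}{32L},\ \frac{\delta\log^2L}{72L^3}\right)\right)$$

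queries. For rate $V\ge\log L$ and constant $\delta$, this is (1).

That booster has width four. In the notation of [Bs], the state is $(h_0(x),G_j(x))$ and the queries are $h_0$ and $h_0\oplus G_j$. The update is $G_{j+1}=G_j\wedge[h_j\ne h_0]$.

Głuch and Urbanke [GU21] gave a booster whose state is a clipped vote count. It has width $O(L)$ in our sense, and its query bound has a larger power of $L$ than (1). We know of no published booster that improves on (1).

Our booster keeps the outer structure of [Bs], which halves the error by intersecting a sequence of sets. Each set is now defined by a short vote. As in [GU21], we sample separately according to the vote count, and we weight the counts exponentially as in [FS97].

### 3.2 Lower Bounds

The bound $\Omega(VL)$ of [Bs] is stated for all learning algorithms. Ours is for boosters of width $w$, and for constant $w$ it is larger by a factor $L^2/\log^2L$.

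Unhelpful base learners are a standard tool in lower bounds for boosting from ordinary examples [F95, LR22]. Rapidly decreasing weights have been used to control random counterexamples in [BJT02, GO04]. We use both ideas. The new ingredient is a link between the number of states and the fraction of counterexamples that can force the base learner to make progress.

Width lower bounds for the coin problem [BGZ21] concern the number of bits that a program reads, rather than the cost of training its layers. The work on random counterexamples in [AD17, BL+26] concerns exact identification.

### 3.3 The Tradeoff

Theorems 1, 2 and 4 below give the following. For $w=4,5$ the upper bound is (1).

**Corollary 1** *Let $L\ge400$, $4\le w\le L$ and $V\ge200w\lceil\log L\rceil^2$. Let $d^*$ be the least number of queries with which a booster of width $w$ reaches error $2^{-L}$ with probability $2/3$, for every algorithm of rate $V$, every target and every distribution. Then*

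$$\Omega\left(\frac{VL^3}{w\log^2L}\right)\le d^*\le O\left(\frac{VL^3}{w\log^2(2L/w)}\right).$$

*The two sides have the same order when $w\le L^{1-a}$ for a fixed $a>0$. In particular, (1) is optimal for every constant width $w\geq4$.*

## 4 The New Booster

If any query is answered "YES", the booster outputs that hypothesis and stops. We ignore this case from now on.

### 4.1 Filtering a Set

Let $h$ be a deterministic hypothesis whose error set $E$ satisfies $D(E)\le\rho$. For $A\subseteq X$, let $h\oplus A$ be $h$ with its answers reversed on $A$. The error set of $h\oplus A$ is $E\triangle A$. We therefore want a set $A$ that contains most of $E$ and little else. Define

$$R(A)=1+\frac{D(A\setminus E)}{\rho},\qquad\text{so that}\qquad D(E\triangle A)\le\rho R(A).\tag{2}$$

The procedure below learns $2b$ hypotheses. It keeps those points of $A$ on which at least $b$ of them disagree with $h$. It uses integer parameters $\lambda\ge64$ and $z\ge1$, and it receives a bound $R\ge R(A)$.

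**Filter**$(A,R,b,\varepsilon)$

1. Set $A_0=A$ and $u_0=R$. For $j\in[b]$ set $A_j=\emptyset$ and $u_j=\lambda^j$.
2. Repeat the following *round* $2b$ times.
   - (a) Let $\Phi=\sum_{j=0}^bu_j$. A draw from the distribution $Q$ chooses an index $j$ with probability $u_j/\Phi$ and asks $\mathrm{EQ}_D(h\oplus A_j)$.
   - (b) Run $\mathcal A$, with accuracy $\varepsilon/2$ and failure probability $e^{-z}$, on the even mixture of $Q$ and $\mathrm{EQ}_D(h)$. Call the result $g$.
   - (c) Make $N=\lceil(b+1)z/\varepsilon\rceil$ further draws from $Q$. Let $T_j$ count those that have index $j$ and on which $g$ errs.
   - (d) Simultaneously for all $j\in[b]$, set
   $$A_j\leftarrow A_j\cup\big(A_{j-1}\cap\{g\ne h\}\big),\qquad u_j\leftarrow u_j+\frac{2\lambda\Phi\,(T_{j-1}+z)}{N}.$$
3. Return $A_b$.

Thus $A_j$ consists of the points of $A$ with at least $j$ disagreements so far. The numbers $u_j$ give upper bounds on the masses of these sets, which the booster cannot observe directly.

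**Lemma 1** *Let $\varepsilon\le1/(16\lambda^2)$. With probability at least $1-2b(b+2)e^{-z}$, the returned set $A'\subseteq A$ satisfies*

$$D\big(E\cap(A\setminus A')\big)\le2\varepsilon\rho\qquad\text{and}\qquad R(A')\le e^{b/\lambda}\left(R\lambda^{-b}+1+\frac2\lambda\right).$$

**Proof.** A binomial variable $T$ with mean $\nu$ satisfies $E[e^{-T}]\le e^{-\nu/2}$ and $E[e^T]\le e^{2\nu}$. So each of the events $T\le\nu/2-z$ and $T\ge2\nu+z$ has probability at most $e^{-z}$.

Consider one round, and let $e_j$ be the error of $g$ on the distribution of $\mathrm{EQ}_D(h\oplus A_j)$. Given $g$, the mean of $T_j$ is $Ne_ju_j/\Phi$. Except with probability $(b+2)e^{-z}$, the hypothesis $g$ has error at most $\varepsilon$ on both $Q$ and $\mathrm{EQ}_D(h)$, and

$$\frac{Ne_ju_j}{\Phi}\le2(T_j+z)\quad(0\le j<b),\qquad\sum_jT_j\le2\varepsilon N+z.\tag{3}$$

Assume that this holds in every round.

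A point of $E\cap(A\setminus A')$ is misclassified by more than $b$ of the $2b$ hypotheses. Each hypothesis misclassifies at most $\varepsilon\rho$ of the mass of $E$. The first inequality follows.

Next we show by induction on the rounds that

$$R(A_j)\le u_j\lambda^{-j}\qquad(0\le j\le b).\tag{4}$$

This holds initially. A point outside $E$ that enters $A_j$ lies in $E\triangle A_{j-1}$, and $g$ errs on it. By (2), (4) and (3), one round increases $R(A_j)$ by at most

$$e_{j-1}R(A_{j-1})\le\lambda^{-j}\cdot\lambda e_{j-1}u_{j-1}\le\lambda^{-j}\cdot\frac{2\lambda\Phi(T_{j-1}+z)}N.$$

The last expression is the increase in $u_j\lambda^{-j}$, which proves (4).

By (3) and the choice of $N$, we have $\sum_{j<b}(T_j+z)\le3\varepsilon N$. So each round multiplies $\Phi$ by at most $1+6\lambda\varepsilon\le e^{1/(2\lambda)}$. Initially $\Phi\le R+\lambda^b(1+2/\lambda)$. At the end, (4) gives $R(A_b)\le\lambda^{-b}\Phi$, and the second inequality follows. $\square$

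### 4.2 The Algorithm and its Analysis

Let $6\le w\le L$ and $\kappa=L/w$. Let $B$ be the largest power of two with $2(B+2)\le w$. Then $B\ge1$ and $w/8\le B\le w/2$. Set

$$\lambda=\lceil64\kappa^{1/3}\rceil,\qquad K=\left\lceil\frac{2L}{B\log\lambda}\right\rceil+1,$$

$$\varepsilon_b=\frac{\sqrt{b/B}}{16(K+\lambda^2)},\qquad z=\left\lceil\ln\frac{2KBL(B+2)}\delta\right\rceil.$$

The *schedule* is a list of values of $b$. It has $K-1$ copies of $B$, then $B/2,B/4,\dots,1$ (nothing if $B=1$), and then one more $1$. Over the schedule,

$$\sum b=KB\qquad\text{and}\qquad\sum\sqrt{b/B}\le K+3.\tag{5}$$

**Boost**$(L,w,\delta)$

1. Set $h\equiv0$.
2. For $\rho=1,\frac12,\dots,2^{1-L}$:
   - (a) Set $A=X$ and $y=KB/2$.
   - (b) For each $b$ in the schedule, set $A\leftarrow\mathbf{Filter}(A,\lambda^y,b,\varepsilon_b)$ and $y\leftarrow y-b/2$.
   - (c) Set $h\leftarrow h\oplus A$.
3. Output $h$.

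**Theorem 1 (Correctness)** *For $6\le w\le L$, **Boost** is a booster of width $w$ whose hypotheses are all deterministic. With probability at least $1-\delta$, its output has error at most $2^{-L}$.*

**Proof.** Each round of **Filter** is one stage. The sets $A_0\supseteq\dots\supseteq A_b$ are nested, so we may take the state of $x$ to be $h(x)$ together with the number of these sets that contain $x$. There are at most $2(B+2)\le w$ states. The queries are deterministic functions of the state. Every update, including those between calls of **Filter**, depends only on the state and on $g(x)$.

By (5) and the choice of $z$, the failure probabilities in Lemma 1 sum to at most $\delta$. Assume that no failure occurs. It suffices to show that an iteration of step 2 turns error at most $\rho$ into error at most $\rho/2$.

At the start, $R(X)\le1+1/\rho\le2^L\le\lambda^y$. Every call except the last has $b\le y$. For such a call, Lemma 1 gives

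$$R(A')\le3e^{b/\lambda}\lambda^{y-b}\le8^b\lambda^{y-b}\le\lambda^{y-b/2}.$$

So every call receives a valid bound. The last call has $y=1/2$ and $b=1$, and it gives

$$R(A')\le e^{1/64}\left(\frac18+1+\frac1{32}\right)<\frac54.$$

The final set therefore has $D(A\setminus E)\le\rho/4$. By Lemma 1 and (5), it also has $D(E\setminus A)\le2\rho\sum\varepsilon_b\le\rho/8$. Hence $h\oplus A$ has error at most $\rho/2$. $\square$

**Theorem 2 (Efficiency)** *If $\mathcal A$ has rate $V$, then **Boost** asks*

$$O\left(\Big(V+w\log\frac L\delta\Big)\frac{L^3}{w\log^2(2L/w)}\right)$$

*equivalence queries.*

**Proof.** A call of **Filter** asks $O(b(V+wz)/\varepsilon_b)$ queries. By (5), the sum of $b/\varepsilon_b$ over the schedule is at most $16(K+\lambda^2)(K+3)B$. Both $K$ and $\lambda^2$ are $O(\kappa/\log2\kappa)$, so this sum is $O(w\kappa^2/\log^22\kappa)$. There are $L$ iterations, and $z=O(\log(L/\delta))$. $\square$

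Apart from running $\mathcal A$ and evaluating its hypotheses, **Boost** does an amount of work polynomial in the number of queries. For $w=L$ and $V\ge L\log(L/\delta)$, it asks $O(VL^2)$ queries.

### 4.3 Reusing Counterexamples

The next theorem shows that the lower bound needs the freshness condition. Its proof uses the compression argument of Littlestone and Warmuth [LW86].

**Theorem 3** *Suppose that calls to $\mathcal A$ may also use counterexamples from earlier stages. For rate $V$ and $L\ge2$, six states and $O(VL^2\log^4(VL/\delta))$ queries with deterministic hypotheses suffice to reach error $2^{-L}$ with probability $1-\delta$.*

**Proof.** Let $r=\lceil C_1\log(VL/\delta)\rceil$ for a large constant $C_1$. Let $m_0=O(r(V+r))$ be the sample size of $\mathcal A$ for accuracy $1/(16r)$ and failure probability $2^{-r}$. Put $T=Lrm_0$ and $m=8Tr$. If $C_1$ is large enough, then $m<2^r$.

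To halve the error bound $\rho\ge2^{1-L}$ of $h$, store a list $S$ of $m$ answers to $\mathrm{EQ}_D(h)$ and set $A=X$. Then do the following $L$ times.

1. Set $A'=\emptyset$.
2. Repeat $r$ times. Train $g$ on $m_0$ draws from the even mixture of $\mathrm{EQ}_D(h\oplus A)$ and the uniform distribution on the entries of $S$ outside $A'$ (on all of $S$ if there are none). Add $A\cap\{g\ne h\}$ to $A'$.
3. Set $A\leftarrow A'$.

Finally replace $h$ by $h\oplus A$. The state records $h(x)$ and membership in the nested sets $A'\subseteq A$, so there are six states.

Suppose that all calls to $\mathcal A$ succeed. Each $g$ at least halves the number of entries of $S$ outside $A'$, so $S\subseteq A$ is preserved. Also $D(A'\setminus E)\le\frac18(D(A\setminus E)+\rho)$. At the end, therefore,

$$D(A\setminus E)\le8^{-L}+\rho/7\le\rho/4.$$

Now fix the coins of $\mathcal A$. For each of the $T$ training draws, also fix the randomness with which the teacher would answer. Describe a run by recording, for each draw, either "new query" or an index into $S$. The final $A$ is determined by this description and the indexed entries, and there are at most $(m+1)^T\le2^{rT}$ descriptions.

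For a fixed description, the other entries of $S$ are independent of $A$. Hence

$$\Pr\big[S\subseteq A\text{ and }D(E\setminus A)>\rho/4\big]\le2^{rT}(3/4)^{m-T}\le2^{-r}.$$

So all $L$ halvings succeed except with probability $L(Lr+1)2^{-r}\le\delta$. They use at most $L(m+T)=O(L^2r^3(V+r))$ queries. $\square$

## 5 Lower Bound

Let $Ray$ be the class of functions $[x\ge a]$ on $X=[0,1)$.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge400$, $w\ge1$ and $V\ge200\min(w,L)\lceil\log L\rceil^2$. There are a deterministic PAC-learning algorithm $\mathcal A$ of rate $V$ for $Ray$ and a target $f\in Ray$ such that, under the uniform distribution, every booster of width $w$ that uses $\mathcal A$ and asks at most*

$$c_0\,\frac{VL^2}{\log L}\,\max\left(1,\ \frac{L}{w\log L}\right)$$

*queries outputs a hypothesis of error greater than $2^{-L}$ with probability at least $1-2/L$.*

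We first explain the idea. The domain is divided into $\Theta(L)$ tables, each with about $H=\Theta(L/\log L)$ rows and columns. Only the last row of a table is positive. The algorithm $\mathcal A$ separates the negative rows from it one at a time, and only when its sample forces it to.

To avoid separating a row, $\mathcal A$ answers $0$ on every column in which it has seen enough negative examples of that row. It then errs on the positive points of those columns, and it tolerates $\Theta(V)$ such errors in its sample.

The weights within a negative row decrease so quickly that each state exposes only one of its cells. So $\mathcal A$ gives up at most $w$ of the $H$ columns. Forcing it to separate one row then costs $\Omega(VH/w)$ queries, and there are $\Theta(LH)$ rows.

### 5.1 The Target

Set

$$\ell=\lceil\log L\rceil,\qquad W=10\ell,\qquad\Lambda=2^W\ge L^{10},\qquad n=\lfloor L/4\rfloor,$$

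$$H=\left\lfloor\frac{L}{4W}\right\rfloor\ge1,\qquad\mu=\Lambda^{-2H}\ge2^{-L/2},\qquad v=\min(w,H),\qquad U=\lfloor V/2\rfloor.$$

The assumption on $V$ gives $U\ge100v\ell^2$.

There is a *cell* $(i,r,c)$ for every table $i\in[n]$, row $r\in[H+1]$ and column $c\in[H]$.

- If $r\le H$, the cell is *negative* and has weight $\Lambda^{-r-c}$.
- If $r=H+1$, the cell is *positive* and has weight $\mu2^{-i}/H$.

Thus the positive cells of table $i$ have total weight $\mu2^{-i}$. Every negative cell is heavier than every positive cell.

Divide $[0,1)$ into half-open intervals, one for each cell, with lengths proportional to the weights. Put the negative cells on the left. The target $f$ is the ray that equals $1$ exactly on the positive cells. The total weight is at most $4n\Lambda^{-2}+\mu<1$, so the probability of a cell is at least its weight.

### 5.2 The PAC-Learning Algorithm

For $r\in[H+1]$ and $Y\subseteq[H]$, the *pattern* $\langle r,Y\rangle$ is the following function on a table. It is $0$ on the rows before $r$. On the rows $r,\dots,H+1$, it is $0$ in the columns of $Y$ and $1$ in the other columns. In particular, $\langle H+1,\emptyset\rangle$ agrees with $f$.

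On a labeled sample, $\mathcal A$ does the following. All counts refer to distinct points.

1. *Mark* each negative cell that contains at least $U/L^3$ sample points. Let $r_i$ be the last row of table $i$ that has a marked cell, and let $Y_i$ be the set of marked columns in that row. If table $i$ has no marked cell, put $r_i=1$ and $Y_i=\emptyset$.

2. If the labels disagree with $f$, or if some $|Y_i|>v$, return the ray that starts at the smallest positive example. If there is no positive example, return $0$ in this case.

3. For $J=0,\dots,n$, define a function $g^J$ on table $i$ by
$$g^J=\begin{cases}\langle H+1,\emptyset\rangle& i\le J-W,\\ \langle r_i+1,\emptyset\rangle& J-W<i\le J,\\ \langle r_i,Y_i\rangle& J<i\le J+W,\\ 0& i>J+W.\end{cases}$$

4. Choose the least $J$ for which $g^J$ is $0$ on fewer than $U$ positive sample points. Return $g^J$, with its values on the sample points corrected.

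Such a $J$ exists because $g^n$ is $1$ on every positive cell. We call it the *index* of the call. The algorithm uses a number of comparisons and other operations that is polynomial in $L$ and the sample size.

Let $\mathcal G_J$ be the set of all functions that can occur as $g^J$. The pattern depends on the sample in at most $2W$ tables, and each of these has at most $H(H+1)^v\le L^{v+1}$ possible patterns. Hence

$$\sum_{J=0}^n|\mathcal G_J|\le L^{1+2W(v+1)}\le2^{50v\ell^2}\le2^{U/2}.\tag{6}$$

**Lemma 2** *$\mathcal A$ is a PAC-learning algorithm of rate $V$ for $Ray$.*

**Proof.** Take any target in $Ray$ and any distribution $D'$. Let $S$ be the set of points in $m$ independent examples. The ray in step 2 has error greater than $\varepsilon$ with probability at most $e^{-\varepsilon m}$.

Every $g^J$ is $0$ on all marked cells. There are at most $L^3$ negative cells, so the unmarked ones together contain fewer than $U$ sample points. The function chosen in step 4 therefore errs on fewer than $2U$ points of $S$.

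Fix $g\in\bigcup_J\mathcal G_J$, and let $Z$ be its error set for the present target. After correction, its error is $D'(Z\setminus S)$. Call $g$ *bad* if $|Z\cap S|<2U$ and $D'(Z\setminus S)>\varepsilon$.

Put $\xi_t=1$ if the $t$th example is a new point of $Z$, or if the part of $Z$ unseen before that example has mass at most $\varepsilon$. Otherwise put $\xi_t=0$. Given the past, $\xi_t=1$ has probability at least $\varepsilon$. If $g$ is bad, then $\sum_t\xi_t=|Z\cap S|<2U$. Thus

$$\Pr[g\text{ is bad}]\le4^U\,E\big[2^{-\sum_t\xi_t}\big]\le4^Ue^{-\varepsilon m/2}.$$

By (6), the total failure probability is at most

$$\big(1+2^{5U/2}\big)e^{-\varepsilon m/2}\le e^{2U-\varepsilon m/2}\le e^{V-\varepsilon m/2}.$$

This is at most $\delta$ when $m\ge2(V+\ln(1/\delta))/\varepsilon$. $\square$

### 5.3 The Number of Queries

Fix a booster of width $w$ that asks at most $d$ queries, where

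$$d<\frac{UnH^2}{32v}.\tag{7}$$

In particular, $d\le UL^3$.

We analyze the run up to and including the first stage in which a call returns in step 2. We will see that, with high probability, there is no such stage. Before it, every returned hypothesis is constant on each cell outside a finite set, and so is the state function. Finite sets have probability zero. We ignore them and speak of the *state of a cell*.

The *frontier* $\varphi_i$ of table $i$ is the least $r\in[H+1]$ such that, in each column $c$, the cells $(i,r,c),\dots,(i,H+1,c)$ have a common state. This state may depend on $c$. Initially all frontiers equal $1$. Table $i$ is *open* if $\varphi_i\le H$.

Consider a stage that begins with an open table, and let $i_0$ be the first open table. States and frontiers below refer to the beginning of the stage. A counterexample received in the stage is *stray* if it lies in

- a negative cell that has the same state as a heavier negative cell, or
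- a positive cell of a table $i\ge i_0+W$.

The following claims concern such stages.

**Claim 5.1** *Every hypothesis $p\circ s$ errs on weight at least $\mu2^{-i_0}$.*

**Claim 5.2** *With probability at least $1-1/L$, there are fewer than $U/L^3$ stray counterexamples in total.*

**Claim 5.3** *With probability at least $1-1/L$, the following holds for every stage, every $J\in\{i_0,\dots,n\}$ and every $g\in\mathcal G_{J-1}$. Put $k=J-i_0+1$. If the stage receives at least $U$ positive counterexamples on which $g=0$, then it asks more than $2^kUH/(64v)$ queries.*

**Claim 5.4** *Suppose that the events of Claims 5.2 and 5.3 hold. Then no call in the stage returns in step 2. If the stage asks $q$ queries, it increases $\sum_i\varphi_i$ by at most $32vq/(UH)$.*

**Proof of Claim 5.1.** In each column $c$, the positive cell $(i_0,H+1,c)$ has the same state as the heavier negative cell $(i_0,H,c)$. Whatever value $p$ gives to this state, the error on the two cells is at least the weight of the positive one. Sum over the $H$ columns. $\square$

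**Proof of Claim 5.2.** If a negative cell is heavier than another, it is heavier by a factor of at least $\Lambda$. If they have the same state, a query errs on them with the same probability. So a counterexample lies in the lighter one with probability at most $1/\Lambda$.

The positive cells of the tables $i\ge i_0+W$ have total weight at most $2\mu2^{-i_0}/\Lambda$. By Claim 5.1, a counterexample lies in one of them with probability at most $2/\Lambda$.

Given the past, each counterexample is therefore stray with probability at most $(nH^2+2)/\Lambda\le L^{-7}$. The expected number of stray counterexamples is at most $UL^{-4}$, and Markov's inequality gives the claim. $\square$

**Proof of Claim 5.3.** Condition on the history before the first query of the stage, and fix $J$ and $g$. The function $g$ is $1$ on the positive cells of the tables before $J$. In each of the tables $J,\dots,J+W-1$, it is $0$ on at most $v$ positive cells. Since $2^{-W}\le v/H$, the positive cells on which $g=0$ have total weight at most

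$$\frac vH\sum_{i\ge J}\mu2^{-i}+\sum_{i\ge J+W}\mu2^{-i}\le\frac{4v}{H}\,\mu2^{-J}.$$

By Claim 5.1, each counterexample of the stage lies in these cells with conditional probability at most $\pi=8v/(2^kH)$, however the query is chosen.

Let $q_k=\lfloor2^kUH/(64v)\rfloor$, so that $q_k\pi\le U/8$. The probability that at least $U$ of the first $q_k$ counterexamples lie in these cells is at most

$$\binom{q_k}{U}\pi^U\le\left(\frac e8\right)^U\le2^{-3U/2}.$$

At most $d$ stages contain a query. By (6) and $U\ge100\ell$, a union bound gives failure probability at most $d\,2^{-U}\le UL^32^{-U}\le1/L$. $\square$

**Proof of Claim 5.4.** Consider any call to $\mathcal A$ in the stage. Its input consists of counterexamples from this stage. By the event of Claim 5.2, no marked cell has the same state as a heavier negative cell. This has two consequences.

- The marked cells of a row have different weights, so they have different states. Hence $|Y_i|\le\min(w,H)=v$, and the call does not return in step 2.
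- A negative cell in a row $r>\varphi_i$ has the same state as the heavier cell in row $r-1$ of its column, so it is not marked. Hence $r_i\le\varphi_i$.

Let $J$ be the index of the call. If $J\ge1$, then by minimality $g^{J-1}$ is $0$ on at least $U$ positive counterexamples of the stage. These all lie in tables $i\ge J$. They cannot all be stray, so $J<i_0+W$. This inequality also holds when $J=0$. Therefore $g^J$ does not use the first case of its definition on any table $i\ge i_0$.

Take $i\ge i_0$, and recall that $r_i\le\varphi_i$. If $i>J$, then $g^J$ is constant in each column of table $i$ from row $\varphi_i$ on. If $i\le J$, it is constant from row $\varphi_i+1$ on.

Let $J^*$ be the largest index of a call in the stage, with $J^*=0$ if there is no call. The new state is a function of the old state and the returned hypotheses. So $\varphi_i$ increases by at most one for $i_0\le i\le J^*$, and it does not increase for any other $i\ge i_0$. For $i<i_0$ it already has its largest value.

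If $J^*<i_0$, the sum of the frontiers does not increase. Otherwise it increases by at most $k=J^*-i_0+1$. In that case, apply Claim 5.3 to the function $g^{J^*-1}$ of a call with index $J^*$. It gives

$$q>\frac{2^kUH}{64v}\ge\frac{kUH}{32v}.\qquad\square$$

**Proof of Theorem 4.** By Lemma 2, $\mathcal A$ has rate $V$. With probability at least $1-2/L$, the events of Claims 5.2 and 5.3 both hold. Assume that they do.

To leave no table open, the booster must increase $\sum_i\varphi_i$ by $nH$. By Claim 5.4, (7) and induction on the stages, no call returns in step 2, and the total increase never exceeds

$$\frac{32vd}{UH}<nH.$$

So some table is open at the end. The argument of Claim 5.1 applies to the output, whose error is therefore at least

$$\mu2^{-n}\ge2^{-3L/4}>2^{-L}.$$

Finally, the right side of (7) equals $\frac1{32}UnH\max(1,H/w)$. Since $U=\Theta(V)$, $n=\Theta(L)$ and $H=\Theta(L/\log L)$, this gives the stated bound. $\square$

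## 6 Open Problems

1. Suppose that a booster may carry $M$ counterexamples from one stage to the next. Theorem 4 treats $M=0$, and Theorem 3 uses $M=\tilde O(VL)$. What is the tradeoff in between?
2. For $w$ close to $L$, the two sides of Corollary 1 differ by a factor of at most $O(\log^2L)$. What is the exact order there?
3. Does the lower bound hold when $V$ is much smaller than $w$?
4. Our lower bound allows randomized queries, but the state is a deterministic function of the point. Can a constant-width program with randomized transitions beat the exponent $1/3$?
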